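# THRESHOLD INEQUALITIES FOR MAXIMIZING A CLASS OF SUBMODULAR UTILITY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the convex hull of the mixed 0-1 set defined by $w\le f(ax)$, where $f$ is concave and $a$ is a vector of $n$ positive weights. Ahmed and Atamtürk strengthened the submodular inequalities for this set by approximate lifting, and Shi, Prokopyev and Zeng showed that exact lifting turns them into facets. We extend both results to a larger class of inequalities, indexed by sequences of thresholds. For arbitrary weights, if the thresholds satisfy an easily checked spacing condition, then a greedy algorithm solves the lifting problem and the exact lifting function is subadditive. If the thresholds are also reached by greedy solutions, the lifted inequality defines a facet.

When all but at most one of the weights form a divisible, a superincreasing or, more generally, an *aligned* sequence, the threshold inequalities and the bounds describe the convex hull, and exact separation takes $O(n^2)$ operations. For strictly concave $f$, the class contains facets outside the earlier lifted families whenever $n\ge4$ and the weights are distinct. If the weights are strictly superincreasing, it has exactly $n!$ facets, whereas the earlier families have $O(n2^n)$ members.

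*Keywords:* Submodular function maximization, expected utility, sequence-independent lifting, convex hull, separation, polyhedra.

## 1. INTRODUCTION

Let $N$ be a set of $n$ items with positive weights $a_i$, and let $f:\mathbb R\to\mathbb R$ be concave. The set function
$$h(S)=f\Big(\sum_{i\in S}a_i\Big),\qquad S\subseteq N, \tag{1}$$
is submodular. It models risk aversion and diminishing returns in capital budgeting, competitive facility location and combinatorial auctions [1]. Exact methods for these problems rely on strong valid inequalities for
$$F:=\big\{x\in\{0,1\}^N,\ w\in\mathbb R:\ w\le f(ax)\big\}.$$
Two lines of work on this set are relevant here.

**Lifted submodular inequalities.** Nemhauser and Wolsey [12] give a linear formulation of $F$ that uses only submodularity. Ahmed and Atamtürk [1] fix the variables inside or outside a set $S$, solve the resulting lifting problems by a greedy algorithm, and lift with the concave envelopes of the lifting functions. Shi, Prokopyev and Zeng [16] prove that the exact lifting functions are themselves subadditive, which gives two facets for each $S$. Li, Wang, Chen and Dai [10] treat bounded integer variables. In the binary case their two-phase inequalities are those of [16], while their single-phase inequalities can give further facets. Knapsack and cardinality constraints are studied in [16, 19].

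**Knapsack sets with structured weights.** For $f(z)=\min\{z-b,0\}$, the set $F$ is the 0-1 knapsack set with one continuous variable of Marchand and Wolsey [11]. For linear knapsack constraints, recursive constructions of cuts are given by Kianfar and Fathi [8] and by Atamtürk and Kianfar [3]. Complete descriptions are known for various knapsack sets with divisible weights [14, 18] or superincreasing weights [7, 9]. For this particular $f$ our results overlap with that literature. Our interest is in general concave functions.

In this paper we show that greedy solvability and exact subadditivity extend well beyond the submodular inequalities. We obtain the following results.

1. For arbitrary weights, we associate an inequality with each sequence of thresholds. If the sequence is *admissible*, a condition that can be checked in $O(n^2)$ operations, then the lifting problem is solved greedily and its value function is subadditive on $\mathbb R_+$. If the sequence is also *proper*, the lifted inequality defines a facet (Theorem 1). Up to complementing the variables, the facets of [16] correspond to one particular choice of thresholds.

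2. Call a sequence of weights *aligned* if each term is either at least the sum of all later terms or equal to the sum of the next few terms. Divisible, superincreasing and Fibonacci weights are examples. If all but at most one of the weights form an aligned sequence, then the threshold inequalities and the bounds describe $\operatorname{conv}(F)$. A most violated inequality is then found with $O(n^2)$ operations and at most $n+1$ evaluations of $f$ (Theorem 2).

3. Let $f$ be strictly concave. For any $n\ge4$ distinct weights, at least $n-2$ threshold facets lie outside the families of [1, 10, 16]. For strictly superincreasing weights there are exactly $n!$ threshold facets. For the exponential utility $-e^{-z/\lambda}$, we give five weights and a point at which the bound from all the earlier families is off by an unbounded factor as $\lambda\to0$, while the threshold inequalities are exact.

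Some restriction on the weights is to be expected in the second result, because linear optimization over $F$ is $\mathcal{NP}$-hard in general [1].

In Section 2 we state the known inequalities and prove a lemma on subadditivity. In Section 3 we derive the threshold inequalities. In Section 4 we give the separation algorithm and the convex hull description. Section 5 compares the new inequalities with the known ones.

## 2. PRELIMINARIES

We do not assume that $f$ is monotone or differentiable, and we assume strict concavity only where we say so. Positivity of $a$ is no restriction: variables can be complemented, zero weights dropped, and constants absorbed into $f$. We write $a(S)=\sum_{i\in S}a_i$ and $\rho_i(S)=h(S\cup i)-h(S)$, and we identify a set with its indicator vector.

An inequality $w\le\pi_0+\pi x$ is *tight* at a binary point $x$ if $\pi_0+\pi x=f(ax)$. The polyhedron $\operatorname{conv}(F)$ is full-dimensional. Hence a valid inequality of this form defines a facet if it is tight at $n+1$ affinely independent binary points.

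**2.1. Known inequalities.** For $S\subseteq N$ let
$$\zeta(\delta)=\max_{T\subseteq N\setminus S}\Big\{f\big(a(S)+a(T)+\delta\big)-\sum_{i\in T}\rho_i(S)\Big\}-h(S),$$
$$\xi(\delta)=\max_{T\subseteq S}\Big\{f\big(a(S)-a(T)+\delta\big)+\sum_{i\in T}\rho_i(S\setminus i)\Big\}-h(S).$$
The facets of Shi et al. [16] are
$$w\le h(S)+\sum_{i\in S}\zeta(-a_i)(1-x_i)+\sum_{i\in N\setminus S}\rho_i(S)x_i, \tag{2}$$
$$w\le h(S)-\sum_{i\in S}\rho_i(S\setminus i)(1-x_i)+\sum_{i\in N\setminus S}\xi(a_i)x_i. \tag{3}$$
The inequalities of [1] use upper bounds in place of $\zeta$ and $\xi$, so they are implied by (2) and (3).

For $S\subseteq N$ and $s\in N\setminus S$, let
$$Z(\delta)=f\big(a(S)+\delta-\ell a_s\big)+\ell\rho_s(S)-h(S),\qquad \ell=\lfloor\delta/a_s\rfloor .$$
Li et al. [10, Proposition 3.2] prove that $Z$ is subadditive on $\mathbb R$ for every concave $f$. They deduce the validity of the single-phase inequality
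$$w\le h(S)+\sum_{i\in S}Z(-a_i)(1-x_i)+\sum_{i\in N\setminus S}Z(a_i)x_i. \tag{4}$$

All three inequalities are tight at $S$. In addition, (2) is tight at every $S\cup i$, (3) is tight at every $S\setminus i$, and (4) is tight at $S\cup s$. Together the three families have at most $2^{n+1}+n2^{n-1}$ members.

**2.2. Subadditivity at a point.** Maximizing over a binary variable destroys concavity. A weaker property survives at suitable points.

**Definition 1.** A function $\varphi:\mathbb R\to\mathbb R$ is *right-subadditive at* $p$ if
$$\varphi(p)+\varphi(p+\alpha+\beta)\le\varphi(p+\alpha)+\varphi(p+\beta) \tag{5}$$
for all $\alpha,\beta\ge0$. It is *left-subadditive at* $p$ if (5) holds for all $\alpha,\beta\le0$.

A concave function has both properties at every point.

**Lemma 1.** *Let $d>0$, and let $\varphi$ be right-subadditive at $t$ and left-subadditive at $t+d$. Put $c=\varphi(t+d)-\varphi(t)$ and*
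$$\psi(y)=\begin{cases}\varphi(y+d)-c,& y\le t,\\ \varphi(y),& y\ge t.\end{cases}$$

(i) *For all $y$, $\psi(y)=\max\{\varphi(y),\ \varphi(y+d)-c\}$.*

(ii) *The function $\psi$ is right-subadditive at $p$ if $p\ge t$ and $\varphi$ is right-subadditive at $p$, or if $p\le t-d$ and $\varphi$ is right-subadditive at $p+d$.*

(iii) *The function $\psi$ is left-subadditive at $q$ if $q\le t$ and $\varphi$ is left-subadditive at $q+d$, or if $q\ge t+d$ and $\varphi$ is left-subadditive at $q$.*

*Proof.* (i) For $y\ge t$, inequality (5) at $t$ with increments $y-t$ and $d$ gives $\varphi(y+d)-c\le\varphi(y)$. For $y\le t$, inequality (5) at $t+d$ with increments $y-t$ and $-d$ gives the reverse.

(ii) The case $p\ge t$ is immediate. Let $p\le t-d$, let $\alpha\ge\beta\ge0$, and put $z=p+\alpha+\beta$. If $z\le t$, then all four points lie in the first branch of $\psi$, and the claim is the hypothesis at $p+d$. So let $z>t$. Then
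$$\psi(p)+\psi(z)=\varphi(p+d)+\varphi(z)-c.$$

Suppose first that $\alpha\ge d$. By (5) at $p+d$ with increments $\alpha-d$ and $\beta$, and then by (i),
$$\psi(p)+\psi(z)\le\varphi(p+\alpha)+\varphi(p+\beta+d)-c\le\psi(p+\alpha)+\psi(p+\beta).$$

Suppose now that $\alpha<d$, and put $z'=z+p+d-t$. Inequality (5) at $p+d$ with the nonnegative increments $t-p-d$ and $z-t$ gives
$$\varphi(p+d)+\varphi(z)\le\varphi(t)+\varphi(z').$$
Inequality (5) at $t+d$ with the negative increments $p+\alpha-t$ and $p+\beta-t$ gives
$$\varphi(t+d)+\varphi(z')\le\varphi(p+\alpha+d)+\varphi(p+\beta+d).$$
Adding the two and using (i), we obtain
$$\psi(p)+\psi(z)\le[\varphi(p+\alpha+d)-c]+[\varphi(p+\beta+d)-c]\le\psi(p+\alpha)+\psi(p+\beta).$$

(iii) The function $\tilde\varphi(y)=\varphi(2t+d-y)$ satisfies the hypothesis of the lemma with the same $t$ and $d$. The function built from it is $\tilde\psi(y)=\psi(2t-y)+c$. Now apply (ii) to $\tilde\varphi$ with $p=2t-q$. $\square$

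## 3. VALID INEQUALITIES

Consider first a single item of weight $d$ with price $c=f(t+d)-f(t)$. If the other items contribute a load $y$, then by concavity it pays to take the item when $y\le t$ and to leave it when $y\ge t$. A threshold $t$ thus determines both a coefficient and an optimal decision. In this section we repeat this step, with one threshold for each item of an ordered set.

**3.1. Threshold inequalities.** Partition $N$ into an ordered set $J=\{1,\dots,m\}$ and a set $U$, and let $t\in\mathbb R^m$. Put $V_m=f$, and for $k=m,\dots,1$ define
$$c_k=V_k(t_k+a_k)-V_k(t_k),\qquad V_{k-1}(y)=\begin{cases}V_k(y+a_k)-c_k,& y\le t_k,\\ V_k(y),& y\ge t_k.\end{cases} \tag{6}$$
The two branches agree at $t_k$, so every $V_k$ is continuous. The *threshold inequality* of $t$ is
$$w\le V_0(0)+\sum_{k\in J}c_kx_k+\sum_{i\in U}\big(V_0(a_i)-V_0(0)\big)x_i. \tag{7}$$
It is not valid for every $t$. Before giving conditions for validity, we identify points at which it is tight.

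---
**Algorithm 1** Greedy($\delta$)

1. $y=\delta$;
2. **for** $k=1,\dots,m$ **do**
3. &emsp; set $x_k=1$ if $y<t_k$, set $x_k=0$ if $y>t_k$, and choose either value if $y=t_k$;
4. &emsp; $y=y+a_kx_k$;
5. **end for**

---

Applying (6) along a run of the algorithm shows that every output satisfies
$$V_0(\delta)=f\Big(\delta+\sum_{k\in J}a_kx_k\Big)-\sum_{k\in J}c_kx_k. \tag{8}$$
Call $x\in\{0,1\}^N$ a *greedy point* if $\sum_{i\in U}x_i\le1$ and $(x_k)_{k\in J}$ is a possible output of Greedy($\sum_{i\in U}a_ix_i$). By (8), inequality (7) is tight at all greedy points. The loads $y$ that these points produce after step $k$ form the set $Y_k$ given by
$$Y_0=\{0\}\cup\{a_i:i\in U\},\qquad Y_k=\{y+a_k:y\in Y_{k-1},\,y\le t_k\}\cup\{y\in Y_{k-1}:y\ge t_k\}.$$

**Definition 2.** The sequence $t$ is *proper* if $t_k\in Y_{k-1}$ for $k=1,\dots,m$.

**Proposition 1.** *If $t$ is proper, then (7) is tight at $n+1$ affinely independent binary points. Its coefficients can be computed with $O(n^2)$ operations from the at most $n+1$ values of $f$ on $Y_m$.*

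*Proof.* Let $G_k$ be the projection of the greedy points onto the coordinates $U\cup\{1,\dots,k\}$. The set $G_0$ consists of the origin and the unit vectors, so it is full-dimensional. The set $G_k$ projects onto $G_{k-1}$, and a point of $G_{k-1}$ with load $t_k$ has both of its extensions in $G_k$. By induction every $G_k$ is full-dimensional.

We have $|Y_k|\le|Y_{k-1}|+1$, so $|Y_k|\le n+1$. A sorted list of $Y_k$ is obtained from one of $Y_{k-1}$ by a merge. Since $t_k$ and $t_k+a_k$ belong to $Y_k$, recursion (6) yields $c_k$ and the values of $V_{k-1}$ on $Y_{k-1}$ from the values of $V_k$ on $Y_k$ in $O(n)$ operations. $\square$

**3.2. Exact subadditive lifting.** On the restriction of $F$ with $x_i=0$ for $i\in U$, inequality (7) reduces to
$$w\le V_0(0)+\sum_{k\in J}c_kx_k. \tag{9}$$
The corresponding lifting problem is
$$(L)\qquad\Phi(\delta):=\max_{x\in\{0,1\}^J}\Big\{f\Big(\delta+\sum_{k\in J}a_kx_k\Big)-\sum_{k\in J}c_kx_k\Big\}-V_0(0).$$
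Suppose that
$$V_{k-1}(y)=\max\{V_k(y),\ V_k(y+a_k)-c_k\}\quad\text{for all }y\in\mathbb R\text{ and }k=1,\dots,m. \tag{10}$$
Then maximizing over $x_m,\dots,x_1$ in turn gives $\Phi(\delta)=V_0(\delta)-V_0(0)$, and by (8) Algorithm 1 solves $(L)$.

To establish (10) we keep track of the points at which $V_k$ has to be right- or left-subadditive. Let $L_0=\{0\}$, $R_0=\emptyset$, and
$$L_k=\{t_k\}\cup\{y+a_k:y\in L_{k-1},\,y<t_k\}\cup\{y\in L_{k-1}:y\ge t_k\},$$
$$R_k=\{t_k+a_k\}\cup\{y+a_k:y\in R_{k-1},\,y\le t_k\}\cup\{y\in R_{k-1}:y>t_k\}.$$

**Definition 3.** The sequence $t$ is *admissible* if
$$L_{k-1}\cap(t_k-a_k,\,t_k)=\emptyset\quad\text{and}\quad R_{k-1}\cap(t_k,\,t_k+a_k)=\emptyset,\qquad k=1,\dots,m. \tag{11}$$

Admissibility does not depend on $f$. Since $|L_k|,|R_k|\le k+1$, it can be checked in $O(n^2)$ operations.

**Theorem 1.** *Let $f$ be concave, $a>0$, and $t$ admissible.*

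(i) *Algorithm 1 solves $(L)$ for every $\delta\in\mathbb R$, and $\Phi(\delta)=V_0(\delta)-V_0(0)$.*

(ii) *The exact lifting function $\Phi$ is subadditive on $\mathbb R_+$.*

(iii) *Inequality (7) is valid for $F$. If $t$ is also proper, it is facet-defining for $\operatorname{conv}(F)$.*

*Proof.* We first prove the following by downward induction on $k$.

*Claim.* $V_k$ is right-subadditive at every point of $L_k$ and left-subadditive at every point of $R_k$.

The claim holds for $V_m=f$. Suppose that it holds for some $k\ge1$. As $t_k\in L_k$ and $t_k+a_k\in R_k$, Lemma 1 applies with $\varphi=V_k$, $t=t_k$, $d=a_k$ and $\psi=V_{k-1}$.

Let $p\in L_{k-1}$. Either $p\ge t_k$ and $p\in L_k$, or, by (11), $p\le t_k-a_k$ and $p+a_k\in L_k$. So Lemma 1(ii) applies to $p$. Let $q\in R_{k-1}$. Either $q\le t_k$ and $q+a_k\in R_k$, or, by (11), $q\ge t_k+a_k$ and $q\in R_k$. So Lemma 1(iii) applies to $q$. This proves the claim.

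Lemma 1(i) now gives (10), and hence (i). Since $0\in L_0$, the claim for $k=0$ gives (ii). Validity follows by the standard argument for sequence-independent lifting [2, 6, 17]: for $(x,w)\in F$,
$$w-V_0(0)-\sum_{k\in J}c_kx_k\le\Phi\Big(\sum_{i\in U}a_ix_i\Big)\le\sum_{i\in U}\Phi(a_i)x_i.$$
The facet statement follows from Proposition 1. $\square$

The substitution $\bar x=\mathbf 1-x$ replaces $f$ by the concave function $\bar f(z)=f(a(N)-z)$. Theorem 1 applied to $\bar f$ therefore gives a second class of facets, lifted from the restriction with $x_i=1$ for $i\in U$. The next proposition shows that the facets of [16] are special cases.

**Proposition 2.** *Inequality (3) is the threshold inequality of a proper admissible sequence that does not depend on $f$. The same holds for (2) after complementing the variables.*

*Proof.* Let $J=S$ with $a_1\ge\dots\ge a_m$. Put $A_k=a_1+\dots+a_k$, $A_0=0$, and $t_k=A_{k-1}$. By induction $A_k\in Y_k$, so $t$ is proper. Also by induction, $R_k=\{A_k\}$ and $L_k=\{A_k-a_j:j\le k\}$ for $k\ge1$. As $a_j\ge a_k$ for $j<k$, condition (11) holds.

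The sets $S$ and $S\setminus j$, $j\in S$, are greedy points. Hence (9) coincides with the restriction of (3) to the variables in $S$. Therefore $\Phi=\xi$, and (7) is (3) by Theorem 1(i). Finally, (2) is inequality (3) written for $\bar f$, $\bar x$ and the set $N\setminus S$. $\square$

**3.3. Aligned weights.** For some weights, (10) holds with no condition on the thresholds.

**Definition 4.** The sequence $a_1,\dots,a_m$ is *aligned* if, for each $k$, either $a_k\ge a_{k+1}+\dots+a_m$ or $a_k=a_{k+1}+\dots+a_l$ for some $l>k$.

A similar condition occurs for the weights of homogeneous majority games [13]. Superincreasing sequences, which satisfy the first alternative for every $k$, are aligned. So are consecutive Fibonacci numbers in decreasing order.

Divisible sequences, in which $a_k/a_{k+1}$ is an integer for every $k<m$, are aligned as well. Indeed, let $l$ be the first index with $a_{k+1}+\dots+a_l\ge a_k$, if there is one. Both $a_k$ and $a_{k+1}+\dots+a_{l-1}$ are integer multiples of $a_l$, so equality holds.

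Define $D_m=\mathbb R_+$ and $D_{k-1}=\{0\}\cup(a_k+D_k)$. Then $D_k$ consists of zero, the sums $a_{k+1}+\dots+a_l$, and all numbers that are at least $a_{k+1}+\dots+a_m$. Thus the sequence is aligned exactly when $a_k\in D_k$ for all $k$.

**Lemma 2.** *If $a_1,\dots,a_m$ is aligned and $0<\sigma\in D_{k-1}$, then $\sigma$ and $\sigma-a_k$ belong to $D_k$.*

*Proof.* We have $\sigma-a_k\in D_k$ by definition. The set $D_m$ is closed under addition. Suppose that $D_k$ is closed under addition. Then $a_k\in D_k$ gives $D_{k-1}\subseteq D_k$. Moreover, the sum of two nonzero elements of $D_{k-1}$ lies in $a_k+D_k+D_k\subseteq D_{k-1}$, so $D_{k-1}$ is closed under addition. By induction $D_{k-1}\subseteq D_k$ for all $k$. $\square$

**Proposition 3.** *If $a_1,\dots,a_m$ is aligned, then (10) holds for every $t\in\mathbb R^m$.*

*Proof.* Let $\tau_m(y)=y$. Let $\tau_{k-1}(y)=\tau_k(y+a_k)$ for $y<t_k$, and $\tau_{k-1}(y)=\tau_k(y)$ for $y\ge t_k$. By (6), the right derivative of $V_k$ at $y$ is $f'_+(\tau_k(y))$, where $f'_+$ is the right derivative of $f$.

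*Claim.* $\tau_k(y+\sigma)\ge\tau_k(y)$ for all $y\in\mathbb R$ and $\sigma\in D_k$.

This is clear for $k=m$. If $0<\sigma\in D_{k-1}$, then $\tau_{k-1}(y)=\tau_k(y')$ and $\tau_{k-1}(y+\sigma)=\tau_k(y'')$ with $y''-y'\in\{\sigma,\sigma-a_k\}$. The claim follows by Lemma 2 and downward induction.

Take $\sigma=a_k$. The continuous function $\Delta_k(y)=V_k(y+a_k)-V_k(y)$ has a nonpositive right derivative everywhere, so it is nonincreasing. Since $\Delta_k(t_k)=c_k$, we obtain (10). $\square$

## 4. CONSTRAINT GENERATION AND THE CONVEX HULL

We now choose thresholds for a given point $\bar x\in[0,1]^N$, assuming $|U|\le1$. The algorithm maintains a probability distribution $\mu$ of the load and gives item $k$ to the least loaded fraction $\bar x_k$ of the outcomes. This is a fractional version of the rules of Ryser [15] for 0-1 matrices and of Graham [5] for scheduling. Coffman, Garey and Johnson [4] show that packing rules of this kind are optimal for divisible sizes.

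---
**Algorithm 2** Separate($\bar x$)

1. if $U=\{u\}$, put mass $1-\bar x_u$ at $0$ and mass $\bar x_u$ at $a_u$; if $U=\emptyset$, put mass $1$ at $0$;
2. **for** $k=1,\dots,m$ **do**
3. &emsp; let $t_k$ be the smallest $y$ in the support of $\mu$ with $\mu((-\infty,y])\ge\bar x_k$;
4. &emsp; shift up by $a_k$ all mass below $t_k$, together with mass $\bar x_k-\mu((-\infty,t_k))$ from $t_k$;
5. **end for**

---

**Lemma 3.** *Let $|U|\le1$. Algorithm 2 returns a proper sequence $t$ in $O(n^2)$ operations. There is a random binary vector $X$ with mean $\bar x$, not depending on $f$, such that the right-hand side of (7) at $\bar x$ equals $\mathbb E f(aX)$.*

*Proof.* After step $k$ the support of $\mu$ lies in $Y_k$, so $t$ is proper. Each step is a scan and a merge of sorted lists of length at most $n+1$.

If $U=\{u\}$, let $X_u=1$ with probability $\bar x_u$. For $k=1,\dots,m$, let $X_k=1$ exactly on the mass shifted in step $k$. That mass is $\bar x_k$, so $\mathbb EX=\bar x$. Every value of $X$ is a greedy point, at which (7) is tight. Taking expectations gives the result. $\square$

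**Theorem 2.** *Let $f$ be concave, $|U|\le1$, and $a_1,\dots,a_m$ aligned. Then*
$$\operatorname{conv}(F)=\big\{x\in[0,1]^N,\ w\in\mathbb R:\ (7)\text{ holds for all proper }t\big\},$$
*and each of these inequalities (7) is facet-defining. For $\bar x\in[0,1]^N$, one with the smallest right-hand side at $\bar x$ is found with $O(n^2)$ operations and at most $n+1$ evaluations of $f$.*

*Proof.* By Proposition 3, every binary $x$ satisfies
$$f(ax)-\sum_{k\in J}c_kx_k\le V_0\Big(\sum_{i\in U}a_ix_i\Big)=V_0(0)+\sum_{i\in U}\big(V_0(a_i)-V_0(0)\big)x_i,$$
where the equality uses $|U|\le1$. So (7) is valid, and for proper $t$ it defines a facet by Proposition 1.

Conversely, let $(\bar x,\bar w)$ satisfy the system, and take $t$ and $X$ from Lemma 3. Then $\bar w\le\mathbb Ef(aX)$. Since $(\bar x,\mathbb Ef(aX))\in\operatorname{conv}(F)$, also $(\bar x,\bar w)\in\operatorname{conv}(F)$. The same point shows that no valid inequality $w\le\pi_0+\pi x$ has a right-hand side below $\mathbb Ef(aX)$ at $\bar x$. The operation count follows from Lemma 3 and Proposition 1. $\square$

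The weight of the item in $U$ is arbitrary. In particular, Theorem 2 covers every instance with $n\le3$. Because the same $X$ serves all concave functions, its proof also gives the following.

**Corollary 1.** *Let $|U|\le1$, let $a_1,\dots,a_m$ be aligned, and let $f_1,\dots,f_r$ be concave. The convex hull of $\{x\in\{0,1\}^N,\ w\in\mathbb R^r:\ w_j\le f_j(ax),\ j=1,\dots,r\}$ is described by the bounds and the inequalities (7) for each $f_j$ and each proper $t$.*

The two theorems combine to give facets for arbitrary weights from any aligned subset of the items.

**Corollary 2.** *Let $a_1,\dots,a_m$ be aligned and let $U$ be arbitrary. Consider the convex hull of the restriction with $x_i=0$, $i\in U$. Each of its facets other than a bound has an exact lifting function that is subadditive on $\mathbb R_+$, and lifts to a facet (7) of $\operatorname{conv}(F)$.*

*Proof.* Let $Y^0_k\subseteq Y_k$ be the sets of loads generated from $Y_0^0=\{0\}$. By Theorem 2, the facet is given by (9) for a sequence with $t_k\in Y^0_{k-1}$ for all $k$. This sequence is proper, and $L_k\cup R_k\subseteq Y^0_k$ by induction.

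We show by induction that the distance between any two elements of $Y^0_k$ lies in $D_k$. Step $k$ sends two loads at a positive distance $\sigma\in D_{k-1}$ to loads at distance $\sigma$ or $\sigma-a_k$. Both numbers lie in $D_k$ by Lemma 2. The two successors of $t_k$ are at distance $a_k\in D_k$.

Nonzero elements of $D_{k-1}$ are at least $a_k$. Hence (11) holds, and Theorem 1 applies. $\square$

Alignment cannot be weakened if the same inequalities are to work for every weight of the additional item.

**Proposition 4.** *Let $f$ be strictly concave, and suppose that $a_1\ge\dots\ge a_m$ is not aligned. Then for $U=\{u\}$ there are a weight $a_u>0$ and a proper sequence $t$ for which (7) is not valid.*

*Proof.* Since the sequence is nonincreasing and not aligned, there are indices $k<l<m$ with
$$a_{k+1}+\dots+a_l<a_k<a_{k+1}+\dots+a_{l+1}.$$
Put $r=a_k-(a_{k+1}+\dots+a_l)$ and $a_u=a_{l+1}-r$. Both numbers are positive. Let $\bar x$ equal $1/2$ on $\{u,k,\dots,l+1\}$ and $0$ elsewhere. The sets $\{u,k\}$ and $\{k+1,\dots,l+1\}$ have equal weight, so $(\bar x,f(a\bar x))\in\operatorname{conv}(F)$.

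Algorithm 2 starts with two outcomes of mass $1/2$. It gives item $k$ to the outcome without $u$. Because $a_u<a_l$, it gives items $k+1,\dots,l$ to the outcome with $u$. The two loads then differ by $|a_u-r|$. Item $l+1$ has weight $a_u+r$, so the final loads differ by $2\min\{a_u,r\}>0$. By strict concavity $\mathbb Ef(aX)<f(a\bar x)$. By Lemma 3, inequality (7) cuts off $(\bar x,f(a\bar x))$. $\square$

## 5. COMPARISONS

In this section we compare the threshold inequalities with (2), (3) and (4).

**5.1. New facets for distinct weights.** We first show that no special structure of the weights is needed for (7) to give new facets.

**Proposition 5.** *Let $f$ be strictly concave, let $n\ge4$, and let the weights be distinct. Then at least $n-2$ facets of $\operatorname{conv}(F)$ are given by threshold inequalities and by none of (2), (3), (4).*

*Proof.* Let $J=\{1,2\}$, where $a_1>a_2$ are the two smallest weights. Fix $u\in U$ and take the proper sequence $t_1=t_2=a_u$. Then
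$$c_k=f(a_u+a_k)-f(a_u)\quad(k=1,2),\qquad V_0(0)=f(a_1+a_2)-c_1-c_2.$$
The $n-2$ choices of $u$ give different values of $c_1$. By Proposition 1, it suffices to prove the following two claims.

*Claim.* Inequality (7) is valid.

We have $L_1=\{a_1,a_u\}$ and $R_1=\{a_u+a_1\}$. If $a_u\ge a_1+a_2$, then $t$ is admissible and Theorem 1 applies.

Suppose that $a_u<a_1+a_2$. The pair $a_1,a_2$ is aligned, so $\Phi=V_0-V_0(0)$ by Proposition 3. All weights in $U$ exceed $a_1$, so it is enough to show that
$$V_0(0)+V_0(y+z)\le V_0(y)+V_0(z)\qquad\text{for }y,z\ge a_1.$$
We have $V_0(y)=f(y+a_1)-c_1$ for $a_1\le y\le a_u$, and $V_0(y)=f(y)$ for $y\ge a_u$. In particular $V_0(y+z)=f(y+z)$. Since $f(y+z)-f(y)$ is nonincreasing in $y$, we may assume $y\le a_u$, and likewise $z\le a_u$. The required inequality then reads
$$f(a_1+a_2)+f(y+z)+f(a_u+a_1)\le f(y+a_1)+f(z+a_1)+f(a_u+a_2).$$
The arguments on the two sides have the same sum, and those on the right lie in $[a_1+a_2,\,a_u+a_1]$. So the left triple majorizes the right one, and the inequality follows from concavity.

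*Claim.* Inequality (7) is none of (2), (3), (4).

If (7) is tight at $P$ and $Q$, then no set $W$ with $P\cap Q\subseteq W\subseteq P\cup Q$ satisfies $a(P)<a(W)<a(Q)$. Otherwise, let $W'$ be the set whose indicator vector is that of $P$ plus that of $Q$ minus that of $W$. Strict concavity gives $h(W)+h(W')>h(P)+h(Q)$, which contradicts validity.

The sets $\{1,2\}$, $\{u\}$, $\{u,1\}$ and $\{u,2\}$ are greedy points, hence tight. The observation above excludes the following sets from being tight.

- The set $P=\emptyset$: take $Q=\{1,2\}$ and $W=\{1\}$.
- The sets $P=\{1\}$ and $P=\{2\}$: take $W=\{1,2\}$, with $Q=\{u,2\}$ and $Q=\{u,1\}$ respectively.
- Any set $Q$ containing two items $i,j\in U$: take $P=\{1,2\}$. If $P\subseteq Q$, take $W=P\cup i$. Otherwise take $W=(P\setminus k)\cup i$ with $k\in P\setminus Q$.

Thus every tight set other than $\{1,2\}$ contains exactly one item of $U$. Moreover, strict concavity and the formula for $c_k$ show that
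$$\text{if }k\in\{1,2\}\setminus S\text{ and both }S\text{ and }S\cup k\text{ are tight, then }a(S)=a_u. \tag{12}$$

Suppose that (7) is (2) for some $S$. As $|U|\ge2$, the set $S\cup i$ is tight for some $i\in U\setminus S$, which forces $S=\{1,2\}$. Then $\{u,1\}$ and $\{u,1,2\}$ are both tight, contradicting (12).

Suppose that (7) is (3) for some $S$. As $\{1\}$ is not tight, $S$ contains an item $i\in U$. Tightness of $S\setminus i$ gives $S=\{i,1,2\}$. Now (12) gives $a_i+a_1=a_u=a_i+a_2$, a contradiction.

Suppose that (7) is (4) for some $S$ and $s$. By subadditivity of $Z$, the right-hand side of (4) at a binary $x$ is at least $h(S)+Z(ax-a(S))$. By strict concavity this exceeds $f(ax)$ unless $a(S)\le ax\le a(S)+a_s$. So the weights of all tight sets lie in this interval. As $\{u\}$ and $\{u,1\}$ are tight, $s\ne2$.

If $s\in U$, then $S=\{1,2\}$. The interval contains $a_u+a_1$, so $a_u\le a_s+a_2$. On the other hand, tightness at $\{s,1,2\}$ and validity at $\{s,1\}$ give $\rho_2(\{s,1\})\ge c_2$, that is, $a_s+a_1\le a_u$. This contradicts $a_1>a_2$.

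If $s=1$, then $a(S)=a_u$ by (12). Tightness at $\{1,2\}$ gives $a_u\le a_1+a_2$, and it follows that $S=\{u\}$. Since $a_1<a_u<2a_1$, the right-hand side of (4) at $x=\mathbf 0$ is $f(2a_1)-2c_1$. Equating this with $V_0(0)$ gives
$$f(2a_1)-f(a_1+a_2)=f(a_u+a_1)-f(a_u+a_2),$$
which contradicts strict concavity. $\square$

**5.2. The number of facets.** For rapidly decreasing weights, the known families account for a vanishing fraction of the facets.

**Proposition 6.** *Let $f$ be strictly concave, $N=\{1,\dots,n\}$, and $a_k>a_{k+1}+\dots+a_n$ for all $k$. Then $\operatorname{conv}(F)$ has exactly $n!$ facets besides those given by the bounds.*

*Proof.* Apply Theorem 2 with $U=\emptyset$. Distinct sets have distinct weights. Hence, for proper $t$, exactly one point of the set $G_{k-1}$ in the proof of Proposition 1 has two extensions in $G_k$, and its load is $t_k$. It follows that $|Y_k|=|G_k|=k+1$, so there are $n!$ proper sequences. It also follows that the greedy points determine $t$.

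In the proof of Proposition 3 we now have
$$\tau_k(y)\le y+a_{k+1}+\dots+a_n<y+a_k\le\tau_k(y+a_k).$$
So $\Delta_k$ is strictly decreasing, and for $y\neq t_k$ only the greedy choice attains the maximum in (10). Therefore (7) is tight only at greedy points, and different proper sequences give different facets. $\square$

**5.3. The exponential utility.** Consider the divisible weights $a=(6,6,2,2,1)$ with $U=\emptyset$. The sequence $t=(0,6,6,8,8)$ is proper. For every concave $f$ it gives the facet
$$\begin{aligned}w\le{}& f(12)-\big(f(12)+f(10)-2f(8)\big)(2-x_1-x_2)\\&+\big(f(10)-f(8)\big)(x_3+x_4)+\big(f(9)-f(8)\big)x_5.\end{aligned} \tag{13}$$
We use it to compare bounds for the utility $f(z)=-e^{-z/\lambda}$ from the experiments of [1]. Write $\theta=e^{-1/\lambda}$.

**Proposition 7.** *Let $a=(6,6,2,2,1)$. There are $\bar x\in[0,1]^5$ and $\varepsilon>0$ such that the following hold for $f(z)=-\theta^z$ and every $\theta\in(0,1)$.*

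(i) *The point $(\bar x,-2\theta^9)$ satisfies $w\le f(ax)$ and all inequalities (2), (3) and (4).*

(ii) *The threshold inequalities of Theorem 2 imply $w\le-\varepsilon(1-\theta)^2\theta^8$ at $\bar x$.*

*Proof.* Let $f_b(z)=\min\{z-b,0\}$ and $g(x)=2x_1+2x_2+x_3+x_4+x_5$. For $f_9$, inequality (13) reads $w\le g(x)-4$. Seven binary points satisfy $g(x)=4$. They all have $ax\ge9$, and they affinely span the hyperplane $g(x)=4$. Let $x^\circ$ be their average, so that $ax^\circ=68/7>9$.

*Claim.* If $w\le r(x)$ is one of (2), (3), (4) for $f_9$, then $r\equiv0$ or $r(x^\circ)>0$.

By validity $r\ge0$ at the seven points. If $r(x^\circ)=0$, then $r$ vanishes at all of them, so $r=\kappa(g-4)$ for some $\kappa$. Validity at $N$ and at $\{1,3\}$ gives $0\le\kappa\le1$.

Suppose that $\kappa>0$. A set with $g\ge5$ is not tight, since there $r>0$. A set with $g\le2$ has $ax\le3g$, so $f_9(ax)\le3g-9<r(x)$. A set with $g=3$ can be tight only if its weight is $8$. Thus every tight set has $g\in\{3,4\}$ and contains an item of weight $6$.

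Adding a suitable item to a tight set raises $g$ to at least $5$, which rules out (2). Removing an item of weight $6$ lowers $g$ to at most $2$, which rules out (3). For (4), tightness at $S$ and $S\cup s$ forces $g(S)=3$ and $a_s\in\{1,2\}$. The item of weight $6$ outside $S$ then has the coefficient $Z(6)=(6/a_s)\kappa\ne2\kappa$. This proves the claim.

Let $\bar x=(1-\varepsilon)x^\circ+\varepsilon(1,0,1,0,0)$, so that $g(\bar x)=4-\varepsilon$. By the claim, we can fix $\varepsilon\in(0,1)$ so small that $a\bar x\ge9$ and $r(\bar x)\ge0$ for each of the finitely many inequalities in the claim.

Now fix one of (2), (3), (4), together with its $S$ and $s$, and let $B(f)$ denote its right-hand side at $\bar x$. By Proposition 2 and the definition of $Z$, the number $B(f)$ is a finite linear combination of values of $f$ at nonnegative integers. The coefficients of this combination are the same for all concave $f$.

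We have $B(f_9)\ge0$. Since $\bar x$ is a convex combination of binary points of weight at least $8$, validity gives $B(f_b)\ge\min\{8-b,0\}$ for every $b$. For integers $z\ge0$,
$$-\theta^z=(1-\theta)^2\sum_{b=1}^\infty\theta^{b-1}f_b(z).$$
Therefore
$$B(f)\ge-(1-\theta)^2\sum_{b=10}^\infty(b-8)\theta^{b-1}=-(2-\theta)\theta^9\ge-2\theta^9.$$
Also $f(a\bar x)\ge-\theta^9$. This proves (i).

All terms of the series are nonpositive, so $f\le(1-\theta)^2\theta^8f_9$ on the nonnegative integers. Hence $w\le(1-\theta)^2\theta^8(g(x)-4)$ is valid for $F$. By Theorem 2 it is implied by the threshold inequalities on $[0,1]^5$, and (ii) follows. $\square$

The ratio of the bound in (ii) to the value in (i) is $\varepsilon(1-\theta)^2/(2\theta)$. It tends to infinity as the risk tolerance $\lambda$ tends to zero.

## 6. CONCLUDING REMARKS

We have shown that the exactly lifted submodular inequalities belong to a larger class for which the lifting problem is solved greedily and the exact lifting function is subadditive. When all but at most one of the weights are aligned, the threshold inequalities give the convex hull for every concave utility and can be separated exactly in $O(n^2)$ operations.

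Several questions remain open for general weights. Admissibility is sufficient for validity but not necessary, as the proof of Proposition 5 shows. We do not have an exact separation algorithm for the admissible inequalities, and we do not claim that they imply (4). Corollary 2 suggests separating on an aligned subset of the items and lifting the rest; we have not tested this computationally.

## REFERENCES

[1] S. Ahmed and A. Atamtürk. Maximizing a class of submodular utility functions. *Mathematical Programming*, 128:149–169, 2011.

[2] A. Atamtürk. Sequence independent lifting for mixed-integer programming. *Operations Research*, 52:487–490, 2004.

[3] A. Atamtürk and K. Kianfar. n-step mingling inequalities: new facets for the mixed-integer knapsack set. *Mathematical Programming*, 132:79–98, 2012.

[4] E. G. Coffman, M. R. Garey, and D. S. Johnson. Bin packing with divisible item sizes. *Journal of Complexity*, 3:406–428, 1987.

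[5] R. L. Graham. Bounds on multiprocessing timing anomalies. *SIAM Journal on Applied Mathematics*, 17:416–429, 1969.

[6] Z. Gu, G. L. Nemhauser, and M. W. P. Savelsbergh. Sequence independent lifting in mixed integer programming. *Journal of Combinatorial Optimization*, 4:109–129, 2000.

[7] A. Gupte. Convex hulls of superincreasing knapsacks and lexicographic orderings. *Discrete Applied Mathematics*, 201:150–163, 2016.

[8] K. Kianfar and Y. Fathi. Generalized mixed integer rounding inequalities: facets for infinite group polyhedra. *Mathematical Programming*, 120:313–346, 2009.

[9] M. Laurent and A. Sassano. A characterization of knapsacks with the max-flow–min-cut property. *Operations Research Letters*, 11:105–110, 1992.

[10] K. Li, Y.-R. Wang, W.-K. Chen, and Y.-H. Dai. On strong valid inequalities for a class of mixed-integer nonlinear sets with box constraints. arXiv:2601.18358, 2026.

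[11] H. Marchand and L. A. Wolsey. The 0-1 knapsack problem with a single continuous variable. *Mathematical Programming*, 85:15–33, 1999.

[12] G. L. Nemhauser and L. A. Wolsey. *Integer and Combinatorial Optimization*. John Wiley and Sons, New York, 1988.

[13] A. Ostmann. On the minimal representation of homogeneous games. *International Journal of Game Theory*, 16:69–81, 1987.

[14] Y. Pochet and R. Weismantel. The sequential knapsack polytope. *SIAM Journal on Optimization*, 8:248–264, 1998.

[15] H. J. Ryser. Combinatorial properties of matrices of zeros and ones. *Canadian Journal of Mathematics*, 9:371–377, 1957.

[16] X. Shi, O. A. Prokopyev, and B. Zeng. Sequence independent lifting for a set of submodular maximization problems. *Mathematical Programming*, 196:69–114, 2022.

[17] L. A. Wolsey. Valid inequalities and superadditivity for 0/1 integer programs. *Mathematics of Operations Research*, 2:66–77, 1977.

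[18] L. A. Wolsey and H. Yaman. Continuous knapsack sets with divisible capacities. *Mathematical Programming*, 156:1–20, 2016.

[19] J. Yu and S. Ahmed. Maximizing a class of submodular utility functions with constraints. *Mathematical Programming*, 162:145–164, 2017.
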